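# What Orthogonalization Does Not Erase: Reading the Loss Landscape from Muon's Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon replaces the gradient by its polar factor and is usually said to throw the singular values away. The river–valley analysis of Shen et al. illustrates this: on an invariant manifold of their mixed-spectrum matrix sensing (MSMS) model, Muon can follow straight lines that do not depend on the curvature. We ask which losses Muon really cannot tell apart.

For $m\times n$ weights with $m\ge n\ge5$, we show that the discarded singular values can typically be recovered, up to a common factor, from the first derivative of Muon's direction. On a strongly convex quadratic this succeeds almost everywhere unless the Hessian has the form $X\mapsto K_1X+XK_2$ (for $m=n$) or $X\mapsto XK$ (for $m>n$). These are exactly the Hessians for which Muon's flow is straight. Each of them admits smooth, strongly convex losses with the same Muon steps and different level sets.

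Near a nondegenerate minimizer of a smooth loss with any other Hessian, momentum-free Muon determines the loss up to an increasing reparameterization, and Muon with momentum determines it up to an affine one. In MSMS with rank at least three, straightness and independence of the curvature both fail almost everywhere around the full-rank part of the invariant manifold, for every covariance.

## 1 Introduction

The Muon optimizer [2] updates a weight matrix along the polar factor of its gradient or momentum. If the gradient is $G=QS$, where $Q$ has orthonormal columns and $S$ is positive definite, Muon keeps $Q$ and drops $S$. Both its strengths and its weaknesses are commonly attributed to this loss of information.

Shen et al. [1] make this picture concrete in their MSMS model. For diagonal covariance, they solve Muon's flow in closed form on a three-dimensional invariant manifold. The path is piecewise linear, and the curvature parameters do not appear in it. A whole family of landscapes therefore produces the same trajectories. They also argue that, late in training, orthogonalization removes the information needed to choose the step size.

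These observations raise a question that, to our knowledge, has not been asked:

> Which losses can Muon not tell apart, and is this related to the straightness of its path?

A count suggests that there are many, since $n(n+1)/2$ numbers are dropped at every point. For entrywise sign descent the count is right. Near a point where no partial derivative vanishes, all losses whose gradients lie in the same orthant produce the same steps.

For Muon the count is misleading. The factor $Q$ turns as the weights move, and the symmetry of the Hessian imposes linear equations on $S$ whose coefficients are the rates of turning. We determine when these equations fix $S$ up to scale, and obtain the following results.

- **MSMS.** Almost everywhere near the full-rank part of the invariant manifold, Muon's path is curved and its direction field determines the gradient direction. The field also determines the covariance (Theorem 4.1).
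- **Quadratics.** Muon confuses a strongly convex quadratic with a loss having different level sets if and only if its flow is straight. We list all such quadratics (Theorem 5.1).
- **Smooth losses.** Near a nondegenerate minimizer whose Hessian is not on that list, Muon with momentum loses only the overall scale of the loss and an additive constant (Theorem 5.2).

## 2 Related Work

**Muon on tractable losses.** Muon is steepest descent in the spectral norm [3]. Ma et al. [4] obtain condition-number-free rates by decoupling it into scalar sign recursions. Gonon et al. [5] use such a reduction to show that constant steps confine the iterates to a lattice. Shulgin et al. [6] study quadratics with a one-sided Hessian, and Jawanpuria et al. [7] analyze constant step sizes on strongly convex quadratics. These works fix a loss and study the dynamics. We study the inverse problem, and show that the independence of curvature seen on an invariant manifold [1] need not extend to any neighborhood of it.

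**The polar derivative and its geometry.** The Sylvester equation for the derivative of the polar factor is classical [8]. It has been used to study Muon's sensitivity to noise [9] and to reparameterization [10]. There the singular values are known and the derivative is computed from them, whereas we recover them from the derivative.

Our commutation condition is the Ricci equation for the Stiefel manifold in the Hessian metric. The argument for smooth losses is suggested by normal holonomy [11], although we use no theorem from that theory. Lemma C.1 is a classical criterion for conformal flatness [12], reproved here. Beyond standard calculus and linear algebra, the only result we quote is the analytic orbit theorem [13, 14].

## 3 Preliminaries

**Muon optimizer.** Let $F$ be a $C^2$ loss on an open subset of $\mathbb R^{m\times n}$, with $m\ge n$. Wide matrices are handled by transposition. Muon performs
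$$M_{t+1}=\xi M_t+\nabla F(X_t),\qquad X_{t+1}=X_t-\eta\,\mathtt{msign}(M_{t+1}).$$
The case $\xi=0$ is *simplified Muon*.

A point $X$ is *regular* if $\nabla F(X)$ has rank $n$. At such a point, $\nabla F=QS$ with $S\succ0$ and $Q=\mathtt{msign}(\nabla F)$ in $\mathrm{St}=\{Q:Q^\top Q=I\}$. The *Muon flow* is $\dot X=-Q(X)$. It has constant speed, so it is curved exactly where its acceleration is nonzero.

A $C^2$ loss $\tilde F$ is a **twin** of $F$ on an open set $U$ if, at every point of $U$ that is regular for $F$, the gradient $\nabla\tilde F$ has rank $n$ and polar factor $Q$. Every $\varphi\circ F$ with $\varphi'>0$ is a twin.

**How the direction turns.** Write $\mathbb S$ and $\mathbb A$ for the symmetric and skew-symmetric $n\times n$ matrices. Let
$$\mathbb T=\{A\in\mathbb R^{m\times n}:Q^\top A\in\mathbb A\}=(Q\mathbb S)^\perp,$$
and let $\Pi$ be the orthogonal projection onto $\mathbb T$. For $R\in\mathbb S$, define $L_R(A)=\Pi(AR)$ on $\mathbb T$. This operator is self-adjoint, and it is positive definite when $R\succ0$. Put
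$$B=dQ|_{\mathbb T}:\mathbb T\to\mathbb T,\qquad \mathcal W(X)=\{R\in\mathbb S: L_RB\text{ is self-adjoint}\}.$$
Both $B$ and $\mathcal W$ are computed from the direction field $Q(\cdot)$ alone.

**Lemma 3.1.** Let $X$ be regular, $H=\nabla^2F(X)$ and $C=\Pi H|_{\mathbb T}$.

1. We have $dQ[Z]=L_S^{-1}\Pi H[Z]$. Hence $B=L_S^{-1}C$ and $S\in\mathcal W(X)$. The acceleration of the Muon flow is $L_S^{-1}\Pi H[Q]$.
2. If $\tilde F$ is $C^2$ and $\nabla\tilde F=QR$ near $X$, with $R$ symmetric, then $R(X)\in\mathcal W(X)$.

We call a regular point **readable** if $\mathcal W(X)=\mathbb RS$. At a readable point, solving a linear system built from Muon's direction recovers $S/\operatorname{tr}S$, and hence the direction of gradient descent. Every twin has a parallel gradient there.

## 4 Mixed-spectrum Matrix Sensing Model

### 4.1 Problem Setting

Let $m=n=3r$. Let $P_\star,P_\diamond,P_\circ$ be the projections onto the mutually orthogonal signal, spike and bulk subspaces, each of dimension $r$. For a $3\times3$ covariance $\Sigma\succeq0$, the MSMS loss [1] is
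$$\mathcal L_\Sigma(X)=\tfrac1n\|XX^\top-P_\star\|_F^2+\tfrac12q^\top\Sigma q,\qquad q_b=\langle P_b,XX^\top-P_\star\rangle .$$
After a left rotation, the three subspaces are coordinate blocks and the invariant manifold is
$$\mathcal X=\{\mathtt{Diag}(aI_r,bI_r,cI_r):a,b,c\in\mathbb R\}.$$
For diagonal $\Sigma$, Muon's direction on $\mathcal X$ does not depend on $\Sigma$. It is also constant between switching surfaces [1, Proposition 4.1].

### 4.2 Dynamics off the Invariant Manifold

**Theorem 4.1 (MSMS is readable).** Let $r\ge3$ and $\Sigma\succeq0$. Let $\mathcal U$ be a connected component of the regular set of $\mathcal L_\Sigma$ that meets $\mathcal X$.

1. Almost every point of $\mathcal U$ is readable.
2. The Muon flow is curved at almost every point of $\mathcal U$.
3. If $\mathcal L_{\Sigma'}$ is a twin of $\mathcal L_\Sigma$ on a nonempty open subset of $\mathcal U$, then $\Sigma'=\Sigma$.

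The proof is in Appendix B. The directions in $\mathbb T$ are orthogonal to $\mathcal X$, so the information lies in exactly the directions that the reduction to $\mathcal X$ removes.

## 5 Reading the Landscape in Generalized Settings

Throughout this section, $m\ge n\ge5$. Call a positive definite Hessian $H$ **split** if
$$H[X]=K_1X+XK_2\quad(m=n),\qquad\qquad H[X]=XK_2\quad(m>n),$$
for symmetric matrices $K_1,K_2$. The isotropic toy model of [1] is split. A Kronecker product $H[X]=K_1XK_2$ with neither factor scalar is not.

**Theorem 5.1 (Classification of quadratics).** Let $F(X)=\frac12\langle X-X^\star,H[X-X^\star]\rangle$ with $H\succ0$.

1. Suppose $H$ is not split. Then almost every point is readable, and the Muon flow is curved at almost every point. Every twin of $F$, on any open set, has gradient parallel to $\nabla F$.
2. Suppose $H$ is split. Then the Muon flow is straight as long as it stays regular. Almost everywhere, $\dim\mathcal W=n$ if $H$ is a multiple of the identity, and $\dim\mathcal W=2$ otherwise. Moreover, every neighborhood of $X^\star$ contains a point where some $C^\infty$, strongly convex twin of $F$ on all of $\mathbb R^{m\times n}$ has gradient not parallel to $\nabla F$.

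Straightness in the split case is a one-line computation. The content of the theorem is that nothing else is straight and nothing else is unreadable.

The twins have a simple source. For split $H$, the function $\|\nabla F\|_*$ has the same Muon direction as $F$ at every regular point. For example, $\frac12\operatorname{tr}(XKX^\top)$ and $\|XK\|_*$ have gradients $XK=QS$ and $QK$.

The next theorem treats the late-stage setting of [1], a general smooth loss near a nondegenerate minimizer. It has no exceptional set of points and no genericity assumption on higher derivatives.

**Theorem 5.2 (Rigidity near a minimizer).** Let $F$ be $C^\infty$ near a critical point $X^\star$ whose Hessian is positive definite and not split. Then $X^\star$ has a neighborhood $U$ with the following properties.

1. Every twin of $F$ on $U$ equals $\varphi\circ F$ for a strictly increasing function $\varphi$.
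2. Fix $\xi>0$ and $M_0=0$. Suppose that a twin $\tilde F$ on $U$ also gives the same second Muon iterate as $F$, from each regular $X_0\in U$ and for all sufficiently small $\eta$. Then $\tilde F=aF+b$ with $a>0$.

Both conclusions fail for every split quadratic, because of the twins in Theorem 5.1. The proofs are in Appendix C.

## 6 Implications for Late-stage Refinement

Shen et al. show that Muon's admissible step shrinks with the residual. This scale can also be read from the direction field, even when the Hessian is split.

**Proposition 6.1.** Let $n\ge2$, and suppose $\mu I\preceq\nabla^2F\preceq\Lambda I$ on $\mathbb R^{m\times n}$ with $\mu>0$. At a regular point, put $\bar r=\operatorname{tr}(B^{-1})/\dim\mathbb T$. Then
$$\frac{\|\nabla F\|_*}{n\Lambda}\le\bar r\le\frac{\|\nabla F\|_*}{n\mu}.$$
The simplified Muon step with $\eta=(\mu/\Lambda)\bar r$ multiplies $F-\min F$ by at most $1-\mu^2/(n\Lambda^2)$.

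*Proof.* We have $B^{-1}=C^{-1}L_S$ with $\mu I\preceq C\preceq\Lambda I$. By (1) in Appendix A, $\operatorname{tr}L_S/\dim\mathbb T=\operatorname{tr}S/n$. This gives the bounds on $\bar r$.

Since $\eta\le\|\nabla F\|_*/(n\Lambda)$, the descent lemma gives a decrease of at least $\eta\|\nabla F\|_*/2\ge\mu\|\nabla F\|_*^2/(2n\Lambda^2)$. Finally, $\|\nabla F\|_*^2\ge2\mu(F-\min F)$. ∎

The nuclear-norm step size used in PolarGrad [15] is therefore encoded, up to curvature constants, in how fast the polar factor turns. Late-stage overshoot arises because Muon does not use this information, although its direction field contains it.

## 7 Conclusion

Straight paths and independence of the curvature occur together on the MSMS invariant manifold. On strongly convex quadratics, straight paths and nontrivial twins are equivalent, and both occur only for split Hessians. Near any other nondegenerate minimizer of a smooth loss, Muon's direction determines the level sets.

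These are exact statements about the update rule on open sets. We make no claim about recovery from a single trajectory, stability under noise, or computational cost. We have not classified the cases $n\le4$, or the non-quadratic losses whose Hessian at the minimizer is split.

## A Additional Details for Section 3

*Proof of Lemma 3.1.* Differentiating $\nabla F=QS$ gives $H[Z]=dQ[Z]\,S+Q\,dS[Z]$. Here $dQ[Z]\in\mathbb T$ and $Q\,dS[Z]\perp\mathbb T$, so applying $\Pi$ proves the formula for $dQ$. It follows that $L_SB=C$ is self-adjoint. Along the flow, $\ddot X=dQ[Q]$.

The same computation applied to $\nabla\tilde F=QR$ gives $L_RB=\Pi\nabla^2\tilde F|_{\mathbb T}$, which is self-adjoint. ∎

**Coordinates.** Rotate on the left so that $Q=\binom I0$. Then $\mathbb T=\mathbb A\oplus\mathbb R^{(m-n)\times n}$, and
$$L_R(\Omega,Z)=\big(\tfrac12(R\Omega+\Omega R),\,ZR\big).\tag{1}$$
Write $u\wedge v=uv^\top-vu^\top$. If $Re_i=\rho_ie_i$, then $L_R(e_i\wedge e_j)=\frac12(\rho_i+\rho_j)\,e_i\wedge e_j$. In particular, $R\mapsto L_R|_{\mathbb A}$ is injective for $n\ge3$.

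**Genericity.** A nonzero analytic function on a connected analytic manifold vanishes only on a null set. Hence finitely many such functions can be made nonzero simultaneously. Likewise, the kernel of an analytic family of matrices has its minimal dimension almost everywhere.

## B Additional Details for Section 4

We prove Theorem 4.1. Multiply the loss by $n/4$. Its gradient is then $\Gamma X$, where
$$\Gamma=XX^\top+D,\qquad D=-P_\star+\tfrac n2\sum_b(\Sigma q)_bP_b .$$
Put $Y=Q^\top X$ and $\tilde\Gamma=Q^\top\Gamma Q$. For any $n\times n$ matrix $A$,
$$Q^\top H[QA]=\tilde\Gamma A+AY^\top Y+YA^\top Y+Q^\top dD[QA]\,X.\tag{2}$$
Identify $\mathbb T=Q\mathbb A$ with $\mathbb A$. By analyticity on $\mathcal U$, it suffices to find one readable point and one point of nonzero acceleration.

Label the coordinates so that $1$ is in the signal block, $2,3$ are in the spike block, and $4,5$ are in the bulk block.

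### Step 1: a generic diagonal point

Consider diagonal points $X_0$ near a point of $\mathcal U\cap\mathcal X$. Their polar factor $Q_0$ is a fixed diagonal sign matrix. Write
$$Y_0=Q_0X_0=\mathtt{Diag}(y_i),\quad D_0=\mathtt{Diag}(d_i),\quad \Gamma_0=\mathtt{Diag}(\gamma_i),\quad S_0=\mathtt{Diag}(\sigma_i),$$
so that $\gamma_i=y_i^2+d_i$ and $\sigma_i=\gamma_iy_i>0$. Define the following polynomials in $y$:
$$\sigma_{ik}=\sigma_i+\sigma_k,\qquad c_{ik}=\gamma_i+\gamma_k+(y_i-y_k)^2,\qquad \nu_{ijk}=c_{ik}\sigma_{jk}-c_{jk}\sigma_{ik},$$
$$w_{jk}=\gamma_1\gamma_j-\sigma_1y_j-\sigma_jy_1+y_k(\sigma_1+\sigma_j).$$
Consider the linear system in the unknowns $\rho_1,\dots,\rho_n,t_2,t_3$, where $\rho_{ik}=\rho_i+\rho_k$:
$$w_{jk}\,(\rho_{1k}\sigma_{jk}-\rho_{jk}\sigma_{1k})=t_j\,\nu_{1jk},\qquad j\in\{2,3\},\ k\notin\{1,j\}.\tag{3}$$
It has the solution $\rho=\sigma$, $t=0$. We claim that, for almost every $y$:

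- **(a)** $d_1\ne d_2$;
- **(b)** for each $i\ne j$, there is $k\notin\{i,j\}$ with $\nu_{ijk}\ne0$;
- **(c)** the six equations of (3) with $k\le5$ have rank six;
- **(d)** $w_{2k}(\sigma_2-\sigma_1)\ne0$ for every $k>5$.

Each condition asks that a polynomial in $y$ be nonzero, so it can be checked at one complex point. Since $r\ge3$, we may prescribe up to two coordinates in each block and choose the rest so that the block sums of $y_i^2$ are $(r,0,0)$. Then $q=0$, so $d_i=-1$ on the signal block and $d_i=0$ elsewhere, whatever $\Sigma$ is. This proves (a).

For (b), take $k$ in a block containing neither $i$ nor $j$. With the $d$'s fixed as above, $\nu_{ijk}$ has leading term $2(y_j-y_i)y_k^4$ in $y_k$.

For (c) and (d), set $y_1=0$. Then $\sigma_1=0$ and $w_{jk}=y_j^2(y_jy_k-1)$. Taking $y_2=1$ and $y_k=0$ proves (d).

For (c), take $(y_2,y_3,y_4,y_5)=(2,3,\frac12,\frac13)$. Then $w_{24}=w_{35}=0$, while $\nu_{124}=-\frac{39}8$ and $\nu_{135}=-\frac{584}{27}$. Hence $t_2=t_3=0$. The other four coefficients $w_{jk}$ are nonzero. The equations $(j,k)=(2,3),(3,2)$ give
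$$\rho_{12}/\sigma_{12}=\rho_{13}/\sigma_{13}=\rho_{23}/\sigma_{23},$$
so $\rho_i=\lambda\sigma_i$ for $i\le3$ and some $\lambda$. The equations $(2,5)$ and $(3,4)$ extend this to $i=4,5$. The solution space in these seven unknowns is a line, which proves (c).

Fix a real $y$ satisfying (a)–(d). In equation $(2,k)$, the coefficient of $\rho_k$ is $w_{2k}(\sigma_2-\sigma_1)$. By (c) and (d), every solution of (3) therefore has $\rho\in\mathbb R\sigma$.

### Step 2: leaving the diagonal

Let $N$ be symmetric, with $N_{1j}=N_{j1}=\gamma_1\gamma_j$ for $j=2,3$ and all other entries zero. Put $Y_\varepsilon=(\Gamma_0+\varepsilon N)^{-1}S_0$. The only nonzero entries of its derivative at $\varepsilon=0$ are
$$\dot Y_{1j}=-\sigma_j,\qquad \dot Y_{j1}=-\sigma_1\qquad(j=2,3).$$
Since $d_1\ne d_2=d_3$, there is a skew matrix $\Theta$, supported on the same entries, with
$$\dot YY_0+Y_0\dot Y^\top+[D_0,\Theta]=N .$$
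Set $O_\varepsilon=Q_0e^{\varepsilon\Theta}$ and $X_\varepsilon=O_\varepsilon Y_\varepsilon$.

The diagonal of $X_\varepsilon X_\varepsilon^\top$ has no first-order change, so $D=D_0+O(\varepsilon^2)$. Thus $O_\varepsilon^\top\Gamma O_\varepsilon=\Gamma_0+\varepsilon N+O(\varepsilon^2)$ and $O_\varepsilon^\top\Gamma X_\varepsilon=S_0+O(\varepsilon^2)$. The polar decomposition is smooth, so up to errors $O(\varepsilon^2)$,
$$Q=O_\varepsilon,\qquad S=S_0,\qquad Y=Y_\varepsilon,\qquad\tilde\Gamma=\Gamma_0+\varepsilon N .$$

The last term of (2) contributes to $C$ a quadratic form in the numbers $\langle P_bX,QA\rangle$. For skew $A$ these numbers are $O(\varepsilon)$, so the contribution is $O(\varepsilon^2)$.

Use the orthonormal basis $(e_i\wedge e_k)/\sqrt2$ of $\mathbb A$. At $\varepsilon=0$, the operators $2C$ and $2L_S$ are diagonal, with entries $c_{ik}$ and $\sigma_{ik}$. For distinct $i,j,k$, the $(ik,jk)$ entry of $2L_R$ is $R_{ij}$. By (2), the same entry of $2C$ is
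$$(\tilde\Gamma+Y^\top Y)_{ij}-y_k(Y_{ij}+Y_{ji})+O(\varepsilon^2).$$
For $i=1$ and $j\in\{2,3\}$, this equals $\varepsilon w_{jk}+O(\varepsilon^2)$.

### Step 3: readability

Suppose no $X_\varepsilon$ with small $\varepsilon\neq0$ is readable. Choose $R_\varepsilon\in\mathcal W(X_\varepsilon)$ of norm one and orthogonal to $S$. By Lemma 3.1,
$$L_{R_\varepsilon}L_S^{-1}C=CL_S^{-1}L_{R_\varepsilon}.$$
The $(ik,jk)$ entry of this identity gives $(R_\varepsilon)_{ij}\,\nu_{ijk}=O(\varepsilon)$. By (b), all off-diagonal entries of $R_\varepsilon$ are $O(\varepsilon)$.

Along a subsequence, $R_\varepsilon\to\mathtt{Diag}(\rho)$ and $(R_\varepsilon)_{1j}/\varepsilon\to t_j$. Dividing the $(1k,jk)$ entry by $\varepsilon$ and passing to the limit gives (3). Hence $\rho\in\mathbb R\sigma$. But $\rho$ is a unit vector orthogonal to $\sigma$, a contradiction. This proves part 1.

### Step 4: curvature

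Take $A=I$ in (2), and subtract the $(2,1)$ entry from the $(1,2)$ entry. The terms $\tilde\Gamma$ and $Y^\top Y$ are symmetric and contribute nothing. The term $Y^2$ contributes $\varepsilon(y_1+y_2)(\sigma_1-\sigma_2)+O(\varepsilon^2)$.

The first-order contribution of the last term is linear in the diagonal matrix $dD[Q_0]$. Its coefficients are rational in $y$, with denominator $d_1-d_2$. The matrix $dD[Q_0]$ vanishes when all three block sums of $y_i$ vanish.

Set $y_1=0$ and $y_2=1$. Each block has at least two further coordinates. Choose them in $\mathbb C$ so that the block sums of $y_i$ are zero and those of $y_i^2$ are $(r,0,0)$. The total first-order coefficient is then $-1$, so it is nonzero for almost every real $y$. For such $y$ and small $\varepsilon\ne0$, we have $\Pi H[Q]\ne0$ at $X_\varepsilon$. This proves part 2.

### Step 5: the covariance

Let $D'$ correspond to $\Sigma'$. Regular points are invertible matrices. At a readable point where the two losses are twins, we therefore have $XX^\top+D'=\lambda(XX^\top+D)$ for some $\lambda$.

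Almost everywhere, $XX^\top$ has a nonzero off-diagonal entry, which forces $\lambda=1$. By continuity, $\Sigma'q=\Sigma q$ throughout the open set. The map $X\mapsto q$ is a submersion at invertible $X$, so $q$ ranges over an open subset of $\mathbb R^3$. Hence $\Sigma'=\Sigma$. ∎

## C Additional Details for Section 5

### C.1 A Commutation Problem

For a positive definite operator $C$ on $\mathbb T$, put $T_R=C^{-1}L_R$. These operators are self-adjoint for the inner product $\langle\cdot,C\,\cdot\rangle$. Define
$$\mathcal Z_C(S)=\{R\in\mathbb S:T_RT_S=T_ST_R\},\qquad z(C)=\min_{S\in\mathbb S}\dim\mathcal Z_C(S).$$
The minimum is attained for almost every $S$.

When $S\succ0$, the identity $L_RL_S^{-1}C=CL_S^{-1}L_R$ is equivalent to $L_SC^{-1}L_R=L_RC^{-1}L_S$. So Lemma 3.1 gives
$$\mathcal W(X)=\mathcal Z_C(S)\quad\text{whenever }C\succ0.\tag{4}$$

We begin with the square case $\mathbb T=\mathbb A$. Call a self-adjoint $C$ **flat** if $\langle a\wedge b,C(c\wedge d)\rangle=0$ for all orthonormal vectors $a,b,c,d$.

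**Lemma C.1.** For $n\ge4$, the operator $C$ is flat if and only if $C=L_K$ for some $K\in\mathbb S$.

*Proof.* Each $L_K$ is flat. Its contraction $\sum_k\langle e_k\wedge x,L_K(e_k\wedge y)\rangle$ is the bilinear form of $(n-2)K+(\operatorname{tr}K)I$, and these forms exhaust $\mathbb S$. After subtracting some $L_K$, we may therefore assume that $C$ is flat with zero contraction.

Applying flatness to $(a+c)/\sqrt2,\ b,\ (a-c)/\sqrt2,\ d$ gives
$$\langle a\wedge b,C(a\wedge d)\rangle=\langle c\wedge b,C(c\wedge d)\rangle .$$
These numbers sum to zero over an orthonormal basis of $\{b,d\}^\perp$, so they vanish. Hence every $a\wedge b$ is an eigenvector of $C$. The eigenvalue is continuous and takes finitely many values, so it is constant. Thus $C$ is scalar, and zero contraction gives $C=0$. ∎

Next we reduce the dimension. Let $n\ge4$ and $C\succ0$, and fix a unit vector $u$. Let $\mathbb S'$ and $\mathbb A'$ consist of the symmetric and skew matrices supported on $u^\perp$.

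For $R\in\mathbb S$, let $R'$ be its compression to $u^\perp$, and let $b_R$ be the projection of $Ru$ onto $u^\perp$. Let $C'$ be the compression of $C$ to $\mathbb A'$, and put $T'_{R'}=C'^{-1}L_{R'}$ on $\mathbb A'$. For $A\in\mathbb A'$,
$$L_RA=L_{R'}A+\tfrac12(Ab_R)\wedge u,\qquad CA=C'A+\tfrac12E(A)\wedge u.\tag{5}$$
The second equation defines a linear map $E:\mathbb A'\to u^\perp$. Finally, let $\mathcal Y=\{R':R\in\mathcal Z_C(uu^\top)\}$.

**Lemma C.2.**

1. If $R\in\mathcal Z_C(uu^\top)$, then $E(T'_{R'}A)=Ab_R$ for all $A\in\mathbb A'$.
2. For every $S'\in\mathbb S'$, we have $z(C)\le1+\dim\big(\mathcal Y\cap\mathcal Z_{C'}(S')\big)$.
3. If $E\ne0$, then $z(C)\le z(C')$.

*Proof.* **Part 1.** The operator $T_R$ preserves $\ker T_{uu^\top}=\mathbb A'$. For $A\in\mathbb A'$, compare the two components of $L_RA=C(T_RA)$ using (5). This gives $T_RA=T'_{R'}A$ and the stated identity.

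In particular, $R'=0$ forces $b_R=0$. So the map $R\mapsto R'$ on $\mathcal Z_C(uu^\top)$ has kernel $\mathbb Ruu^\top$.

**Part 2.** Choose $z(C)$-dimensional subspaces of $\mathcal Z_C(uu^\top+\varepsilon S')$ that converge along a sequence $\varepsilon\to0$. The limit lies in $\mathcal Z_C(uu^\top)$. Let $R$ belong to it, with approximants $R_\varepsilon$.

Apply $[T_{uu^\top}+\varepsilon T_{S'},T_{R_\varepsilon}]=0$ to $A\in\mathbb A'$, and pair with $\tilde A\in\mathbb A'$ in the $C$-inner product. The terms containing $T_{uu^\top}$ vanish. Dividing by $\varepsilon$ and passing to the limit gives
$$\langle L_{S'}\tilde A,T'_{R'}A\rangle=\langle T'_{R'}\tilde A,L_{S'}A\rangle .$$
This says that $R'\in\mathcal Z_{C'}(S')$. Compression lowers the dimension by at most one, which proves the bound.

**Part 3.** We first show that $\mathcal Y\ne\mathbb S'$. Suppose otherwise, and put $\Psi=EC'^{-1}$. For a unit vector $v\perp u$, part 1 provides $b\in u^\perp$ with
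$$\Psi(L_{vv^\top}A)=Ab\qquad\text{for all }A\in\mathbb A'.$$
Taking $A$ supported on $\{u,v\}^\perp$ shows that $b\in\mathbb Rv$. Taking $A=v\wedge w$, for a unit vector $w\perp u,v$, then gives $\Psi(v\wedge w)\in\mathbb Rw$. Exchanging $v$ and $w$ gives $\Psi(v\wedge w)=0$. Thus $E=0$, a contradiction.

Now choose $S'\notin\mathcal Y$ with $\dim\mathcal Z_{C'}(S')=z(C')$. Since $S'\in\mathcal Z_{C'}(S')$, the intersection in part 2 has dimension at most $z(C')-1$. ∎

**Proposition C.3.** Let $n\ge4$, and let $C\succ0$ act on $\mathbb A$.

1. If $C$ is not flat, then $z(C)=1$.
2. If $C=L_K$ with $K$ not scalar, then $z(C)=2$.
3. If $C$ is scalar, then $\mathcal Z_C(S)=\{R\in\mathbb S:RS=SR\}$.

*Proof.* Part 3 follows from $[L_S,L_R]A=\frac14[[S,R],A]$, because $\mathbb A$ has trivial center.

The lower bounds in parts 1 and 2 hold because $\mathcal Z_C(S)$ contains $S$, and also contains $K$ in part 2. We prove the upper bounds by induction on $n$.

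*Choice of $u$.* In case 1, choose a generic orthonormal basis such that $\langle e_1\wedge e_2,C(e_3\wedge e_4)\rangle\ne0$. If $n\ge5$, also require $\langle e_2\wedge e_3,C(e_4\wedge e_5)\rangle\ne0$. Take $u=e_1$. Then $\langle e_2,E(e_3\wedge e_4)\rangle\ne0$, and $C'$ is not flat when $n\ge5$.

In case 2, choose $u$ so that it is not an eigenvector of $K$ and $K'$ is not scalar. Both conditions are generic. The second is attainable because $u^\perp$ can contain two eigenvectors with different eigenvalues. By (5), $C'=L_{K'}$ and $E(A)=Ab_K$, with $b_K\ne0$.

For $n\ge5$, Lemma C.2(3) now gives the induction step in both cases.

*Base case $n=4$.* Identify $\mathbb A'$ with $u^\perp\cong\mathbb R^3$ through $Ax=a\times x$. The injective map $S'\mapsto T'_{S'}$ goes between spaces of dimension six, so every $C'$-self-adjoint operator occurs.

Given a $C'$-orthonormal basis $a_1,a_2,a_3$, choose $S'$ so that $T'_{S'}$ has this eigenbasis and distinct eigenvalues. Any element $R'$ of $\mathcal Y\cap\mathcal Z_{C'}(S')$ then satisfies $T'_{R'}a_i=\lambda_ia_i$ for some numbers $\lambda_i$.

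In case 1, the quadratic form $\langle a,E(a)\rangle$ is nonzero, so we can choose the basis with $\langle a_i,E(a_i)\rangle\ne0$ for all $i$. Lemma C.2(1) gives $\lambda_iE(a_i)=a_i\times b_R$. Pairing with $a_i$ gives $\lambda_i=0$. Thus $R'=0$, and Lemma C.2(2) gives $z(C)\le1$.

In case 2, choose the basis with no $a_i$ parallel to $b_K$. Lemma C.2(1) reads
$$(T'_{R'}a)\times b_K=a\times b_R\qquad\text{for all }a.$$
Pairing with $b_K$ gives $b_R=\lambda b_K$ for some $\lambda$. Then $(\lambda_i-\lambda)a_i\in\mathbb Rb_K$, so every $\lambda_i$ equals $\lambda$. The intersection has dimension at most one, and $z(C)\le2$. ∎

**Proposition C.4.** Let $m>n\ge4$. If $C\succ0$ on $\mathbb T$ does not preserve the summand $\mathbb A$ in (1), then $z(C)=1$.

*Proof.* The inverse $C^{-1}$ does not preserve $\mathbb A$ either. Let $\Phi:\mathbb A\to\mathbb R^n$ be a nonzero block of $C^{-1}$, mapping into one of the $m-n$ lower rows. Let $C_0^{-1}$ be the compression of $C^{-1}$ to $\mathbb A$. Since $L_R$ is block diagonal, $R\in\mathcal Z_C(S)$ implies
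$$R\in\mathcal Z_{C_0}(S),\qquad S\Phi L_R=R\Phi L_S.\tag{6}$$
If $C_0$ is not flat, Proposition C.3 finishes the proof. Otherwise $C_0=L_K$ by Lemma C.1.

Suppose that $K$ is not scalar and $z(C)\ge2$. For almost every $S$, Proposition C.3 gives $\mathcal Z_C(S)=\operatorname{span}(S,K)$. Hence $S\Phi L_K=K\Phi L_S$ for all $S$.

Take $S=uu^\top$ and apply this identity to $u\wedge v$, with $u,v$ orthonormal. It gives $K\Phi(u\wedge v)\in\mathbb Ru$. Exchanging $u$ and $v$ gives $K\Phi=0$. Then $S\Phi L_K=0$ for all $S$, and $L_K$ is invertible, so $\Phi=0$. This is a contradiction.

Suppose instead that $K$ is scalar. Write $\Phi_{k,ij}=\langle e_k,\Phi(e_i\wedge e_j)\rangle$. At least one of $\Phi_{1,12}$ and $\Phi_{3,12}$ is a nonzero function of the orthonormal basis. So in a generic basis, for all $j\ne k$ there is $i\ne j$ with $\Phi_{k,ij}\ne0$.

Take $S=\mathtt{Diag}(\sigma_i)$ in this basis, with distinct positive entries. By (6) and Proposition C.3(3), $R=\mathtt{Diag}(\rho_i)$ and
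$$\frac{\rho_k}{\sigma_k}=\frac{\rho_i+\rho_j}{\sigma_i+\sigma_j}\qquad\text{whenever }\Phi_{k,ij}\ne0 .$$
Choosing $k$ to maximize $\rho_k/\sigma_k$ shows that all these ratios are equal. Hence $R\in\mathbb RS$. ∎

### C.2 Proof of Theorem 5.1

Translate so that $X^\star=0$. The map $X\mapsto(Q,S)$ is a diffeomorphism from the regular set onto $\mathrm{St}\times\{S\succ0\}$. The operator $C=C_Q$ is positive definite and depends only on $Q$.

**Step 1: the exceptional Hessians.** Regard $H$ as an element of $\mathbb R^{m\times m}\otimes\mathbb R^{n\times n}$, so that
$$\langle xy^\top,H[x'y'^\top]\rangle=\langle H,\,xx'^\top\otimes yy'^\top\rangle .$$
The matrices $xx'^\top$ with $x\perp x'$ span the traceless matrices.

Let $m=n$, and suppose $C_Q$ is flat for all $Q$ in one component of $\mathrm{St}=O(n)$. Since $n\ge5$, this component maps any orthonormal quadruple $(a,b,c,d)$ to any other $(a',b',c',d')$. Therefore
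$$\langle a'b^\top-b'a^\top,\ H[c'd^\top-d'c^\top]\rangle=0 .$$
Averaging over the signs of $b'$ and $d'$ gives $\langle a'b^\top,H[c'd^\top]\rangle=0$ whenever $a'\perp c'$ and $b\perp d$. Thus $H$ is orthogonal to every tensor product of two traceless matrices. This means $H[X]=K_1X+XK_2$. Averaging with the adjoint makes $K_1$ and $K_2$ symmetric.

Let $m>n$, so that $\mathrm{St}$ is connected, and suppose every $C_Q$ preserves $Q\mathbb A$. Then
$$\langle a'b^\top-b'a^\top,\ H[xw^\top]\rangle=0$$
for all orthonormal $a,b$, all orthonormal $a',b',x$, and all $w$. Averaging over the sign of $b'$ gives $\langle a'b^\top,H[xw^\top]\rangle=0$ whenever $a'\perp x$. Hence $H[X]=XK_2$.

**Step 2: $H$ is not split.** In each component of $\mathrm{St}$, the condition in Step 1 now defines a proper analytic subset. Propositions C.3 and C.4 give $z(C_Q)=1$ for almost every $Q$. By (4) and Fubini's theorem, almost every point is readable. The statement about twins follows from Lemma 3.1(2) and continuity.

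Let $h(X)=\|H[X]\|_*$. On the regular set, $h$ is smooth and $\nabla h=H[Q]$.

Suppose $\Pi H[Q]$ vanished on a whole component of $\mathrm{St}$. Then $\nabla h=QK(Q)$ there, with $K(Q)$ symmetric and nonzero. Lemma 3.1(2) would give $K(Q)\in\mathcal Z_{C_Q}(S)$ for all $S\succ0$. This contradicts $z(C_Q)=1$. Hence $\Pi H[Q]\ne0$ for almost every $Q$, and the flow is curved almost everywhere.

**Step 3: $H$ is split.** Put $K=Q^\top K_1Q+K_2$, taking $K_1=0$ if $m>n$. Direct computation gives
$$H[Q]=QK,\qquad C_Q=L_K .$$
The first identity shows that the flow has zero acceleration. Testing $H$ on matrices $Qxx^\top$ shows that $K\succ0$. The trace $\tau=\operatorname{tr}K$ does not depend on $Q$.

If $K$ is scalar on a whole component of $\mathrm{St}$, then $Q^\top K_1Q$ is constant there. In that case $K_1$, $K_2$ and $H$ are all scalar. The dimension counts now follow from Proposition C.3. For $m>n$, note that the lower block in (1) is compatible with $R\in\operatorname{span}(S,K)$, and with $RS=SR$ when $K$ is scalar.

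It remains to construct the twins. For $X\ne0$, choose $Q\in\mathrm{St}$ with $h(X)=\langle Q,H[X]\rangle$. The Cauchy–Schwarz inequality in the $H$-inner product gives
$$h(X)\le\sqrt{2\tau F(X)},$$
with equality exactly when $X$ is a positive multiple of an element of $\mathrm{St}$. Such points are regular, because $K\succ0$. By homogeneity and compactness, there is $\tau_0<\tau$ such that the nonempty open cone $\{h>\sqrt{2\tau_0F}\}$ consists of regular points.

Pick a point of this cone, as close to $0$ as desired, at which $S$ is not parallel to $K$. Choose a smooth function $\psi(a,b)$ with compact support in $\{a>0,\ b>\sqrt{2\tau_0a}\}$, such that $\partial_b\psi\ne0$ at the value of $(F,h)$ at that point. Set
$$\tilde F=F+\varepsilon\psi(F,h).$$
This function is $C^\infty$ and equals $F$ outside a compact set of regular points. On that set,
$$\nabla\tilde F=Q\big[(1+\varepsilon\,\partial_a\psi)S+\varepsilon\,\partial_b\psi\,K\big].$$
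For small $\varepsilon\ne0$, the bracket is positive definite and $\tilde F$ is strongly convex. So $\tilde F$ is a twin on the whole space, and its gradient is not parallel to $\nabla F$ at the chosen point. ∎

### C.3 Proof of Theorem 5.2

We use the following form of the orbit theorem [13, 14]. *For a family of real-analytic vector fields on a real-analytic manifold, each orbit of the group generated by their flows is an immersed submanifold. At every point, its tangent space is spanned by the fields and their iterated Lie brackets.*

Assume $X^\star=0$ and $F(0)=0$. Put $F_\delta(X)=\delta^{-2}F(\delta X)$, and let $F_0$ be the quadratic part of $F$. As $\delta\to0$, the functions $F_\delta$ converge to $F_0$ with all derivatives on bounded sets. The same holds for the inverse gradient maps $\chi_\delta=(\nabla F_\delta)^{-1}$.

**Step 1: vector fields that every twin must respect.** On bounded subsets of $\mathrm{St}\times\mathbb S$, where $S$ may now be indefinite, define
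$$X=\chi_\delta(QS),\qquad e_\delta(Q,S)=F_\delta(X).$$
Let $H=\nabla^2F_\delta(X)\succ0$ and $C=\Pi H|_{\mathbb T}$. For each fixed $\Delta\in\mathbb R^{m\times n}$, define a smooth vector field $V_\Delta$ by
$$\dot Q=\Pi\Delta,\qquad A=C^{-1}L_S\dot Q,\qquad Q\dot S=H[A]-\dot QS .$$
The last right-hand side has zero projection onto $\mathbb T$, so it determines a symmetric $\dot S$.

Since $\frac d{dt}(QS)=H[A]$, we have $\dot X=A\in\mathbb T$. Thus $V_\Delta$ preserves $e_\delta$. Where $S\succ0$, it also annihilates the pullback of every twin of $F_\delta$, and so do all iterated brackets of these fields. At such points, the vectors $A$ span $\mathbb T$.

**Step 2: brackets at a readable point.** Let $A$ and $A'$ be vector fields on the regular set with values in $\mathbb T$. Differentiating the condition that $Q^\top A$ is skew gives, for $R\in\mathbb S$,
$$\langle QR,dA[A']\rangle=-\langle L_RBA',A\rangle .$$
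Consequently, $QR$ annihilates all first brackets exactly when $L_RB$ is self-adjoint. At a readable point, the fields $V_\Delta$ and their first brackets therefore span a space of dimension $mn-1$.

**Step 3: brackets at every point, for $\delta=0$.** Now the fields are analytic. Their $Q$-component is independent of $S$, and their $S$-component is linear in $S$. They preserve $e_0$, which is a positive definite quadratic form on each fiber $\{Q\}\times\mathbb S$. So they are complete, and their flows map fibers onto fibers by linear isometries. The group they generate acts transitively on each component of $\mathrm{St}$.

Fix a level $c>0$ and a component of $\mathrm{St}$. By Theorem 5.1 and scaling, there is a readable point $(Q_0,S_0)$ over this component with $e_0=c$. By Step 2 and the orbit theorem, its orbit is open in $\{e_0=c\}$.

The subgroup preserving the fiber over $Q_0$ acts by isometries on the ellipsoid $\{e_0(Q_0,\cdot)=c\}$, and the orbit of $S_0$ is open there. An open orbit of an isometry group contains a ball of fixed radius around each of its points, so it is also closed. Hence it is the whole ellipsoid.

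The full orbit is therefore the entire part of $\{e_0=c\}$ over the chosen component. By the orbit theorem again, the iterated brackets have rank $mn-1$ at every point with $S\ne0$.

**Step 4: part 1.** The set $\{e_0=1\}$ is compact, so finitely many brackets achieve rank $mn-1$ on it. By continuity, the corresponding brackets have at least this rank there for all small $\delta>0$.

Every regular point close enough to $0$ rescales to a point of $\{e_0=1\}$ for some such $\delta$. At that point, $dF$ and the differential of any twin $\tilde F$ annihilate the same hyperplane. Hence $\nabla\tilde F$ is a multiple of $\nabla F$.

Let $U$ be the component of $\{F<\varepsilon_0\}$ containing $0$, with $\varepsilon_0$ so small that the preceding argument applies and $F$ is strongly convex on a ball containing $U$. Regular points are dense in $U$, and the level sets of $F$ in $U\setminus\{0\}$ are connected hypersurfaces. Thus $\tilde F=\varphi\circ F$, with $\varphi$ of class $C^2$ on $(0,\varepsilon_0)$.

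For any $Q_0\in\mathrm{St}$, the curve $(\nabla F)^{-1}(tQ_0)$, $t>0$, consists of regular points and meets every positive level in $U$. The twin property at these points gives $\varphi'>0$.

**Step 5: part 2.** By Theorem 5.1, we can choose $Q_0$ with $\Pi\nabla^2F(0)[Q_0]\ne0$. Shrink $U$ so that the Muon flow is curved at every point of the curve $(\nabla F)^{-1}(tQ_0)$ in $U$.

Let $X_0$ be such a point, and let $X_1=X_0-\eta Q_0$. For small $\eta>0$, the point $X_1$ is regular and $Q(X_1)\ne Q_0$.

Write $G_i=\nabla F(X_i)$ and $\lambda_i=\varphi'(F(X_i))$. Equality of the second iterates means
$$\bar Q:=\mathtt{msign}(\xi G_0+G_1)=\mathtt{msign}(\xi\lambda_0G_0+\lambda_1G_1).$$
If $\lambda_0\ne\lambda_1$, then both $G_0$ and $G_1$ lie in $\bar Q\mathbb S$. As $\eta\to0$, both $\bar Q^\top G_0$ and $\bar Q^\top G_1$ tend to the positive definite matrix $Q_0^\top G_0$. For small $\eta$, this forces $Q_0=\bar Q=Q(X_1)$, a contradiction.

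Hence $\varphi'$ is constant on an interval immediately to the left of $F(X_0)$. This holds at every level, so $\varphi''=0$. Therefore $\tilde F=aF+b$ with $a>0$. ∎
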